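# Elementary Generalization Bounds for Maximum-Margin Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the trace norm and max-norm generalization error bounds of Srebro, Rennie and Jaakkola. The proof needs neither Grothendieck's inequality nor any theorem on random matrices. A direct count handles the trace norm, and a translation of a Gaussian integral handles the max-norm. The resulting bounds are slightly stronger than the original ones, have explicit constants, and hold for sampling with or without replacement.

## 1 Introduction

A matrix $X$ of low trace norm or low max-norm that fits a random sample of the entries of a sign matrix $Y$ with a large margin also predicts most of the other entries. This is the main theorem of Srebro, Rennie and Jaakkola [1, Theorem 4]. Its proof [2, 3] first reduces the problem, in a standard way, to bounding how well low-norm matrices correlate with random signs. It then calls on two substantial results. For the trace norm it uses Seginer's theorem on random sign matrices [4], together with estimates on the number of observations in each row and column. For the max-norm it uses Grothendieck's inequality, followed by a union bound over sign vectors. Later work replaces Seginer's theorem with matrix concentration [5], which again places the difficulty in a general theorem.

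In this paper we replace both results with short calculations. After recalling the reduction (Section 2), we bound the trace norm correlation by averaging over the observed positions and the signs together, which makes the crudest moment count sufficient (Section 3). We bound the max-norm correlation by comparing every factorization to a single Gaussian integral, with no rounding to signs (Section 4). In Section 5 we deduce the theorem. Three textbook inequalities are quoted, all in the reduction, and none of them involves matrices.

## 2 Generalization as Correlation with Random Signs

Fix $Y\in\{\pm1\}^{n\times m}$ and $0<\delta<1$. The sample $S$ consists of $s\ge1$ positions. It may be either a uniformly random subset of size $s$, or $s$ independent uniform draws counted with multiplicity. For a margin $\gamma>0$, we want to bound

$$\operatorname{gap}_\gamma(X)=\frac1{nm}\bigl|\{ia \mid X_{ia}Y_{ia}\le0\}\bigr|-\frac1s\bigl|\{ia\in S \mid X_{ia}Y_{ia}\le\gamma\}\bigr|.$$

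The trace norm $\|X\|_\Sigma$ is the sum of the singular values, and the spectral norm $\|X\|_2$ is the largest of them. The max-norm is $\|X\|_{\max}=\min_{X=UV'}(\max_i|U_i|)(\max_a|V_a|)$, where $|U_i|$ and $|V_a|$ are Euclidean lengths of rows and the inner dimension is unrestricted. Each of these norms is at least $\max_{ia}|X_{ia}|$.

**Definition 1.** *Let $(i_t,a_t)$, $t=1,\dots,s$, be uniform positions and $\sigma_t$ uniform signs, all independent, and put $G=\sum_t\sigma_te_{i_t}e_{a_t}'$. The Rademacher complexity of a norm $\|\cdot\|$ is*

$$R=\frac1s\,\mathbb E\sup_{\|X\|\le1}\langle G,X\rangle,\qquad\text{where }\ \langle G,X\rangle=\sum_t\sigma_tX_{i_ta_t}.$$

We write $R_\Sigma$ and $R_{\max}$ for the complexities of the trace norm and the max-norm.

**Three standard inequalities** Let $\xi_1,\dots,\xi_s$ be i.i.d. in a finite set and independent of the signs. Let $f$ range over a family of $[0,1]$-valued functions, and put $\Phi=\sup_f\bigl(\mathbb Ef(\xi_1)-\frac1s\sum_tf(\xi_t)\bigr)$.

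- *Symmetrization* [6, Lemma 26.2]: $\mathbb E\Phi\le\frac2s\,\mathbb E\sup_f\sum_t\sigma_tf(\xi_t)$.
- *Contraction* [6, Lemma 26.9]: for bounded $T\subset\mathbb R^s$ and 1-Lipschitz $\phi_t:\mathbb R\to\mathbb R$, we have $\mathbb E\sup_{x\in T}\sum_t\sigma_t\phi_t(x_t)\le\mathbb E\sup_{x\in T}\sum_t\sigma_tx_t$.
- *Bounded differences* [7, proof of Theorem 6.2]: $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2/(8s)}$ for $\lambda>0$.

These give the usual margin bound, in the manner of Koltchinskii and Panchenko [8]. We include the derivation in order to track the constants and to cover random subsets, for which we use Hoeffding's comparison argument [9].

**Lemma 1.** *Fix a norm with complexity $R$, and a number $b>1$. With probability at least $1-\delta/2$, for all $X$ and $\gamma>0$ such that $r=\|X\|/\gamma\ge1$:*

$$\operatorname{gap}_\gamma(X)<2brR+\sqrt{\frac{\ln(1+\log_br)}{s}}+\sqrt{\frac{\ln(4/\delta)}{2s}}.$$

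*Proof.* Let $\phi(x)=\min(1,\max(0,1-x))$ and

$$\Phi_B=\sup_{\|X\|\le B}\Bigl(\frac1{nm}\sum_{ia}\phi(X_{ia}Y_{ia})-\frac1s\sum_{ia\in S}\phi(X_{ia}Y_{ia})\Bigr).$$

Since $\mathbf 1[x\le0]\le\phi(x)\le\mathbf 1[x\le1]$, considering $X/\gamma$ shows that $\operatorname{gap}_\gamma(X)\le\Phi_B$ whenever $r\le B$. For independent draws, symmetrization and contraction give $\mathbb E\Phi_B\le2BR$, and bounded differences then gives

$$\mathbb Ee^{\lambda\Phi_B}\le e^{2\lambda BR+\lambda^2/(8s)}.\tag{1}$$

For subsets, let the matrix $C$ count how often each position occurs in $s$ independent draws. Complete its support, uniformly at random, to a set $S$ of size $s$. By symmetry, $S$ is uniform and $\mathbb E[C\mid S]$ is the indicator matrix of $S$. As $e^{\lambda\Phi_B}$ is a convex function of the counts, Jensen's inequality gives (1) for subsets too.

Markov's inequality with $\lambda=4s\epsilon$ now yields $\Pr(\Phi_B\ge2BR+\epsilon)\le e^{-2s\epsilon^2}$. Apply this for $j=1,2,\dots$ with

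$$B=b^j,\qquad\epsilon=\sqrt{\frac{\ln j}{s}}+\sqrt{\frac{\ln(4/\delta)}{2s}}.$$

The failure probabilities sum to at most $\sum_j\delta/(4j^2)<\delta/2$. Given $r$, use $j=1+\lfloor\log_br\rfloor$, for which $r\le b^j\le br$. $\square$

## 3 The Complexity of Low Trace Norm Matrices

Bounding $R_\Sigma$ amounts to bounding the spectral norm of $G$. We expand a moment of $G$ over the observation numbers $t$, rather than over rows and columns. All we need to know about the positions is that a fresh one falls in a given row, or in a given column, with probability at most $1/q$, where $q=\min(n,m)$.

**Lemma 2.** *If $q\ge2$ and $s\ge q\ln q$, then $R_\Sigma\le2e\sqrt{\dfrac{\ln q}{qs}}$.*

*Proof.* Put $p=\lceil\ln q\rceil$ and $d=2s/q$, so that $p\le2\ln q\le d$. We have

$$\|G\|_2^{2p}\le\operatorname{tr}(GG')^p=\sum_{t_1,\dots,t_{2p}}\sigma_{t_1}\cdots\sigma_{t_{2p}}\,\mathbf 1\bigl[a_{t_1}=a_{t_2},\ i_{t_2}=i_{t_3},\ \dots,\ a_{t_{2p-1}}=a_{t_{2p}},\ i_{t_{2p}}=i_{t_1}\bigr].$$

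A term in which some index occurs exactly once has mean zero. Every other term has $k\le p$ distinct indices, and for each such $k$ there are at most $\binom sk k^{2p}\le s^kp^{2p}/k!$ terms.

Given such a term, reveal its $k$ independent positions in order of first appearance. For the indicator to be one, each position after the first must share a specified coordinate with a specified earlier position. The mean of the term is therefore at most $q^{1-k}$. Using $(s/q)^k\le d^k\le(d/p)^pp^k$ and $q\le e^p$,

$$\mathbb E\|G\|_2^{2p}\le q\,p^{2p}\sum_{k=1}^p\frac{(s/q)^k}{k!}\le q\,(dp)^p\sum_{k=1}^p\frac{p^k}{k!}\le(e^2dp)^p.$$

Hence $\mathbb E\|G\|_2\le e\sqrt{dp}\le2e\sqrt{s\ln q/q}$. Finally, the singular value decomposition of $X$ gives $\langle G,X\rangle\le\|G\|_2\|X\|_\Sigma$, so $R_\Sigma\le\mathbb E\|G\|_2/s$. $\square$

## 4 The Complexity of Low Max-Norm Matrices

A factorization of any dimension is an average of rank-one matrices: $UV'=\mathbb E\,(Ug)(Vg)'$ for a standard Gaussian vector $g$. The vectors $Ug$ and $Vg$ do not range over a finite set, so we cannot take a union bound over them. In its place we use an integral, which asks only that they have bounded fourth moments.

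**Lemma 3.** $R_{\max}\le\sqrt{\dfrac{6(n+m)}{s}}$.

*Proof.* Fix the positions, and let $\eta>0$. For $(u,v)\in\mathbb R^n\times\mathbb R^m$ define

$$F(u,v)=\sum_t\Bigl(\eta\,\sigma_tu_{i_t}v_{a_t}-\frac{\eta^2}2u_{i_t}^2v_{a_t}^2\Bigr),\qquad Z=\mathbb E_ze^{F(z)},$$

where $z$ is a standard Gaussian vector in $\mathbb R^{n+m}$. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E_\sigma Z\le1$, and so $\mathbb E_\sigma\ln Z\le0$.

Now fix the signs as well. For any $w\in\mathbb R^{n+m}$, translating the integral by $w$ and applying Jensen's inequality gives

$$\ln Z=\ln\mathbb E_z\,e^{F(z+w)-\langle z,w\rangle-|w|^2/2}\ \ge\ \mathbb E_zF(z+w)-\tfrac12|w|^2.\tag{2}$$

Given $\|X\|_{\max}\le1$, write $X=UV'$ with all rows of $U$ and $V$ of length at most one. We average (2) over $w=(Ug,Vg)$, with $g$ standard Gaussian and independent of $z$. Then $\mathbb E|w|^2\le n+m$. The vector $(u,v)=z+w$ is centered Gaussian, its coordinates have variance at most two, and

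$$\mathbb E\,u_iv_a=X_{ia},\qquad\mathbb E\,u_i^2v_a^2=\mathbb Eu_i^2\;\mathbb Ev_a^2+2X_{ia}^2\le6.$$

The average of (2) therefore gives

$$\ln Z\ \ge\ \eta\langle G,X\rangle-3\eta^2s-\frac{n+m}2.$$

The left side does not depend on $X$. Taking the supremum over $X$, and then the expectation over the signs,

$$\mathbb E_\sigma\sup_{\|X\|_{\max}\le1}\langle G,X\rangle\le3\eta s+\frac{n+m}{2\eta}.$$

For $\eta=\sqrt{(n+m)/(6s)}$ the right side equals $\sqrt{6(n+m)s}$. $\square$

## 5 Generalization Error Bounds

**Theorem 4.** *For every $Y\in\{\pm1\}^{n\times m}$, and under either sampling model, each of the following statements holds with probability at least $1-\delta/2$.*

*(a) Provided $q=\min(n,m)\ge2$ and $s\ge q\ln q$: for all $X\in\mathbb R^{n\times m}$ and all $\gamma>0$,*

$$\operatorname{gap}_\gamma(X)<30\,\frac{\|X\|_\Sigma}{\gamma\sqrt{nm}}\sqrt{\frac{(n+m)\ln q}{s}}+\sqrt{\frac{\ln\bigl(1+|\ln(\|X\|_\Sigma/\gamma)|\bigr)}{s}}+\sqrt{\frac{\ln(4/\delta)}{2s}},\tag{3}$$

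*where the middle term is read as $+\infty$ if $X=0$.*

*(b) For all $X\in\mathbb R^{n\times m}$ and all $\gamma>0$,*

$$\operatorname{gap}_\gamma(X)<11\,\frac{\|X\|_{\max}}{\gamma}\sqrt{\frac{n+m}{s}}+\sqrt{\frac{\ln(4/\delta)}{2s}}.\tag{4}$$

*Proof.* Let $r=\|X\|/\gamma$ for the norm in question. If $r<1$, every observed entry is a margin error, so $\operatorname{gap}_\gamma(X)\le0$ and the bound holds. Assume $r\ge1$.

For (a), combine Lemma 1, taking $b=e$, with Lemma 2. Then use $4e^2<30$ and $1/q\le(n+m)/(nm)$.

For (b), combine Lemma 1, taking $b=2$, with Lemma 3. Since $\ln(1+\log_2r)\le\log_2r\le r^2$, the middle term in Lemma 1 is at most $r\sqrt{(n+m)/s}$. Then use $4\sqrt6+1<11$. $\square$

**Recovering the original statement** Theorem 4 of [1] assumes $s>n\log n$ and, implicitly, $n,m\ge2$.¹ It asserts that for a universal constant $K$, with probability at least $1-\delta$, for all $X$ and $\gamma>0$,

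$$\operatorname{gap}_\gamma(X)<A+\sqrt{\frac{\ln\bigl(1+|\log(\|X\|_\Sigma/\gamma)|\bigr)}{s}}+\sqrt{\frac{\ln(4/\delta)}{2s}}$$

holds with both

$$A=K\frac{\|X\|_\Sigma}{\gamma\sqrt{nm}}\sqrt[4]{\ln m}\sqrt{\frac{(n+m)\ln n}{s}}\qquad\text{and}\qquad A=12\frac{\|X\|_{\max}}{\gamma}\sqrt{\frac{n+m}{s}}.$$

Whether $\log$ is natural or binary, $|\ln x|\le|\log x|$. In particular the hypothesis implies $s\ge q\ln q$, so (3) and (4) hold together with probability at least $1-\delta$. The first assertion follows from (3) with $K=33$, because $q\le n$ and $33\sqrt[4]{\ln2}>30$. The second is immediate from (4).

## 6 Discussion

Lemma 1 is the reduction that the earlier proofs also use. The simplification lies in Lemmas 2 and 3, whose rates were already known.

The closest earlier bound for the trace norm is that of Foygel and Srebro [5], who removed the factor $\sqrt[4]{\ln m}$ and also treated sampling without replacement. The matrix concentration needed on that route has an elementary proof, due to Tropp [10]. It establishes a trace inequality, derives a matrix Khintchine inequality from it, and then passes to general independent sums. Lemma 2 needs none of these steps. It uses the classical moment method, which also underlies [4] and [10], and it is short because it never conditions on the observed positions.

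Inequality (2) is the PAC-Bayesian change of measure for a shifted Gaussian. This technique was applied to random matrices and tensors by Catoni and Giulini [11], Zhivotovskiy [12] and Aden-Ali [13]. With a deterministic shift, which covers rank-one $X$, the proof of Lemma 3 is essentially a case of Aden-Ali's argument. Representing inner products as Gaussian covariances is familiar from proofs of Grothendieck's inequality [14, Section 3.5], where a truncation or a rounding must follow. The step we have not seen elsewhere is to use this representation as the shift in (2), so that factorizations of every dimension are handled as easily as those of rank one.

A related idea appears in online learning. Christiano [15] regularizes by the entropy of a Gaussian whose covariance is the identity plus a Gram matrix, as is the covariance of our $z+w$. He obtains regret bounds with the same dependence on dimension and sample size as in Lemma 3, also without Grothendieck's inequality. Moridomi *et al* [16] extend the approach to collaborative filtering. That route requires strong concavity of the log-determinant and the analysis of an online algorithm.

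The direct arguments give up some sharpness. Grothendieck's inequality with a good constant yields about $2.1$ in place of $\sqrt6\approx2.45$ in Lemma 3, and deeper concentration results can remove the logarithm from estimates like Lemma 2 in suitable regimes [17]. Neither refinement is needed for the theorem of [1].

## Footnotes

¹ For a single row or column, the factor $\ln n$ or $\ln m$ makes the main term of the original trace norm bound vanish, and that bound can then fail. For example, take $n=1$, $s=\lfloor\sqrt m\rfloor$ and $\gamma=1$, and let $X$ equal $2Y$ on $S$ and zero elsewhere. As $m\to\infty$ the gap tends to one while the bound tends to zero. The max-norm bound (4) needs no restriction on $n$, $m$ or $s$.
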